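# Intermittent Initial Excitation under Worst-Case Switching: Matching Bounds for a Class of Multi-Input Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Memory-based identifiers of switched linear systems converge under intermittent initial excitation (IIE), which pools the active periods of a subsystem however short they are. This paper determines what that fragmentation costs. Consider $M\ge2$ subsystems with $n$ states and $m\ge2$ bounded, mode-dependent inputs. The switching signal is measured but adversarial, with at most $K$ switches on a fixed horizon. Put $\kappa=\min\{M,\lceil n/m\rceil+1\}$ and assume $n\ge2\kappa-1$. Fix a sufficiently small guaranteed active time per subsystem and a sufficiently large ball of initial states. For almost every plant and large $K$, the best degree of IIE that can be guaranteed has order $K^{-2\kappa}$. The best identification error under measurement noise $\varepsilon\le K^{-\kappa}$ has order $\varepsilon K^{\kappa}$. Both orders are attained by one plant-independent input, a Peano curve, with a fixed-memory estimator. If $M>\kappa$ and $n\ge2\kappa+1$, every fixed smooth open-loop input is polynomially worse on a large enough ball of initial states.

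## I. INTRODUCTION

A switched system reveals each of its subsystems only in fragments. Patel, Basu Roy and Bhasin [1] join the fragments by storing filter states at switch-out instants. They prove exponential parameter convergence under IIE, without state derivatives or a dwell time, and extend the design to adaptive control in [2]. Both works assume a positive degree of excitation. A natural improvement would be to guarantee this degree through the input, uniformly over the switching signal, and to obtain robustness to noise from it.

Without switching, sufficiently rich inputs guarantee excitation [3], and criteria for time-varying systems are given in [4]. Online identification of continuous-time switched systems is treated in [5]. In [6], rich inputs and slow switching give convergence of controller parameters to a residual set. Persistently exciting input and switching sequences are studied in [7], and discrete-time finite-sample bounds are derived in [8]. Fast switching is used in [9] to obstruct stabilization at a finite data rate. To the author's knowledge, this literature leaves three questions open: (i) how much excitation the best input can guarantee against $K$ switches, (ii) how accurately any identifier can then work, and (iii) whether the customary multisine inputs are optimal.

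This work answers these questions under the conditions in the abstract. The dimension conditions hold for every $M\ge2$ when $m\ge3$ and $n\ge5$, and for every $m\ge2$ when $n\ge2M-1$. In the regime considered, each additional subsystem costs one more power of $K$ in noise gain, until the controllability index stops the loss. In particular, no redesign of the estimator in [1] has a noise gain that is uniform over switching signals.

The obstruction is a higher-order sliding motion, and it uses the relation between sliding order and accuracy due to Levant [10]. The matching bound requires showing that a generic plant admits no sliding motion of still higher order. That proof counts conditions on derivatives, in the spirit of genericity results for singular trajectories [11], but within the finite-dimensional class of linear plants.

*Notations:* $\|\cdot\|$ is the Euclidean or spectral norm, $e_j$ is a standard basis vector, and $\otimes$ is the Kronecker product. "Almost every" (a.e.) refers to Lebesgue measure. We write $f\asymp g$ if $f/g$ lies between two positive constants.

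## II. PROBLEM FORMULATION AND PRELIMINARIES

### A. System Description

On a fixed horizon $[0,T]$, consider
$$\dot x=A_{\sigma(t)}x+B_{\sigma(t)}u,\qquad y=x+d,\qquad \|x(0)\|\le\rho,\quad \|d(t)\|\le\varepsilon. \tag{1}$$
Here $x\in\mathbb R^n$, $u\in\mathbb R^m$ and $\sigma(t)\in\mathbf S=\{1,\dots,M\}$ with $M\ge2$. The *plant* is the tuple of matrices $\Theta_i=[A_i\ B_i]$, and the distance between plants is $\max_i\|\Theta_i-\Theta_i'\|$. Let $z=(x,u)$, and let $\mathfrak I_i$ be the indicator of $\{\sigma=i\}$.

The class $\Sigma(K,\tau)$ consists of the piecewise constant signals with at most $K$ switches under which every subsystem is active for total time at least $\tau>0$.

A *probing law* has the form $u(t)=u_{\sigma(t)}(t,y(t))\in[-1,1]^m$, where each $u_j$ is measurable in $t$ and uniformly Lipschitz in $y$. It may be tuned to $K$ and to the plant. The switching signal is chosen after the law.

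### B. Identification Objective

The first-layer filter of [1], with its store-and-recall rule, amounts to
$$\dot\phi_i=\mathfrak I_i(-k_f\phi_i+z),\qquad \phi_i(0)=0,\qquad k_f>0. \tag{2}$$
While subsystem $i$ is active, the filtered regressor $N$ of [1] is $I_n\otimes\phi_i^T$ up to a column permutation. Its degree of IIE on $[0,T]$ is therefore
$$\gamma_i=\lambda_{\min}\int_0^T\mathfrak I_i\phi_i\phi_i^T\,dt .$$
The first objective is to find, for $d=0$, the order of
$$\gamma^*(K)=\sup_{\text{laws}}\ \inf_{\sigma\in\Sigma(K,\tau),\ \|x(0)\|\le\rho}\ \min_i\gamma_i .$$

An *identifier* is any map from records $(y,u,\sigma)|_{[0,T]}$ to plants. Given a record of the true plant, a *rival* is a plant within distance one of it that can produce the same record with noise at most $\varepsilon$. The true plant counts as a rival. The identifier's *error* is the supremum of the distances from its output to the rivals.

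The second objective is to find the order of $\Delta^*(K,\varepsilon)$. This is the infimum, over laws and identifiers, of the worst error over $\sigma\in\Sigma(K,\tau)$, $x(0)$ and $d$.

### C. Preliminary Definitions

**Definition 1:** For $c\in\mathbb R^n$, let $C_r$ have rows $c^TA_1^k$, $0\le k<r$. Call $c\neq0$ *$r$-shielded* if $c^TA_1^kB_1=0$ for $0\le k\le r-2$.

If $(A_1,B_1)$ is controllable and $c$ is $r$-shielded, then $C_r$ has rank $r$. Otherwise its first $r-1$ rows would span a nonzero invariant row space annihilating $B_1$.

Two standard facts are used.

**Property 1:** If an analytic curve $w$ on a compact interval spans at least $s$ dimensions, then $w,\dot w,\dots,w^{(s-1)}$ are independent at all but finitely many times. This is the Wronskian criterion.

**Property 2** ([12]): A semialgebraic set is a finite union of connected Nash (semialgebraic and analytic) submanifolds. It has the same dimension as its Zariski closure. Projections do not raise dimension, and a semialgebraic family has dimension at most that of its base plus that of its largest fiber.

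## III. SWITCHING SIGNAL, PROBING INPUT AND ESTIMATOR DESIGN

### A. A Switching Signal That Hides One Direction

**Lemma 1:** Let $1\le r\le M-1$ and $n\ge2r+1$. For a.e. plant there are a unit vector $c$ and $x^*\in\ker C_r$ such that $C_r$ has rank $r$ and the vectors $v_j=C_rA_jx^*$ satisfy
$$v_1+\dots+v_{r+1}=0,\qquad V=[v_2\ \cdots\ v_{r+1}]\ \text{is invertible}. \tag{3}$$
If $r\le\lceil n/m\rceil$, then $c$ can be taken $r$-shielded.

**Proof:** If $r\le\lceil n/m\rceil$, let $H=[B_1\ \cdots\ A_1^{r-2}B_1]$, which has $m(r-1)<n$ columns. Otherwise let $H$ be empty. Let $c$ be the orthogonal projection of $e_1$ onto $\ker H^T$. Let $x^*$ be the orthogonal projection of $e_{r+1}$ onto the kernel of
$$H'=\begin{bmatrix}C_r\\ C_r(A_1+\dots+A_{r+1})\end{bmatrix}.$$
Where $H$ and $H'$ have full rank, $\det V$ is a rational function of the plant. It suffices to find one plant at which both ranks are full and $\det V\ne0$. The vector $c$ can be normalized afterwards.

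Take $A_1e_1=0$ and $A_1e_{k+1}=e_k$. If $H$ is nonempty, give $B_1$ the columns $e_{1+l(r-1)}$, $1\le l\le m$. The columns of $H$ are then $e_2,\dots,e_{1+m(r-1)}$, in some order. Thus $c=e_1$, $C_r=[I_r\ 0]$ and $C_rA_1e_{r+1}=e_r$.

Choose $A_je_{r+1}$, $2\le j\le r+1$, so that their images under $C_r$ form a basis with sum $-e_r$. Choose columns $r+2,\dots,2r+1$ of $A_2$ so that $H'$ has rank $2r$. Then $x^*=e_{r+1}$ and (3) holds. ∎

**Lemma 2:** Take $c,x^*$ from Lemma 1, and put $q=r+1$ and $d=0$. Assume either that $c$ is $r$-shielded, or that $u_1$ is one fixed $C^\infty$ function of time. There are $x(0)$ and constants $\tau_0,b,K_0>0$ with the following property. For every $K\ge K_0$ and every such probing law, some $\sigma\in\Sigma(K,\tau_0)$ with dwell time at least $1/(bK)$ gives
$$\psi(t):=\int_0^t\mathfrak I_1c^Tx\,ds,\qquad \sup_{t\le T}|\psi(t)|\le bK^{-q}. \tag{4}$$

**Proof:** Let $F=(f_0,\dots,f_{r-1})=C_rx+\zeta(t)$. In the first case take $\zeta=0$. In the second take $\zeta_k=\sum_{l<k}c^TA_1^{k-1-l}B_1u_1^{(l)}$. While subsystem 1 is active,
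$$\dot\psi=f_0,\qquad \dot f_k=f_{k+1}\quad(0\le k\le r-2).$$

Put $\|v\|_*=\|V^{-1}v\|_\infty$ and $\delta=1/(8q)$. Start from $x(0)=Rx^*-C_r^+\zeta(0)$, where $C_r^+$ is a right inverse, so that $F(0)=0$. Fix $R$ large and $T_0\le T/2$ small. Since inputs are bounded, $x/R$ stays close to $x^*$ on $[0,T_0]$ for every law and switching signal. Hence we may arrange that, a.e. on $[0,T_0]$,
$$\|\dot F/R-v_j\|_*\le\delta\quad\text{whenever subsystem } j\le q\text{ is active}. \tag{5}$$

Use $n_c=\lfloor(K-M)/q\rfloor$ cycles and set $h=T_0/(2qn_c)$. A cycle runs subsystem 1 for time $h$. It then runs $j=2,\dots,q$ for times $h(1+\theta_j)$, with $|\theta_j|\le3/4$. It lasts at most $(2q-1)h$. We maintain
$$F=-(\psi/h)e_1\quad\text{at the start of each cycle}. \tag{6}$$

Condition (6) holds at time zero. If it holds at $t_0$, Taylor's formula gives, for $0\le s\le h$,
$$\psi(t_0+s)=\Big(1-\frac sh\Big)\psi(t_0)+\int_0^s\frac{(s-s')^r}{r!}\dot f_{r-1}(t_0+s')\,ds'. \tag{7}$$
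Since $\psi$ is constant for the rest of the cycle, the next target is $F^+=-\psi(t_0+h)e_1/h$.

If $r\ge2$, all targets are $O(h^2)$. If $r=1$, each target after time zero is within $\delta Rh/2$ of $-Rhv_1/2$ in the norm $\|\cdot\|_*$, and $\|v_1\|_*=1$. In both cases, for large $K$,
$$\|F^+-F(t_0)\|_*\le(\tfrac12+\delta)Rh .$$

By (3) and (5), the cycle ends at $F(t_0)+Rh(V\theta+\eta(\theta))$, where $\|\eta(\theta)\|_*\le(2q-1)\delta$. The function $\eta$ is continuous, because solutions depend continuously on switching times. Therefore
$$\theta\mapsto V^{-1}\Big(\frac{F^+-F(t_0)}{Rh}-\eta(\theta)\Big)$$
maps $[-3/4,3/4]^r$ continuously into itself. A Brouwer fixed point restores (6).

By (7), $\psi=O(h^q)$ at the end of each cycle regardless of its previous value, and hence throughout. After the last cycle, divide the remaining time equally among subsystems $2,\dots,M$. There are at most $K$ switches, and for large $K$ every interval lasts at least $h/4$. Every subsystem is active for at least $\tau_0=T_0/(2M)$. ∎

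### B. The Probing Input

Let $D=Mm\ge2$, and let $P:[0,1]\to[-1,1]^D$ be Peano's curve [13], defined as follows. Write $t=0.t_1t_2\ldots$ in base three. Digit $j$ of coordinate $i$ of $(P(t)+\mathbf 1)/2$ is $t_{i+(j-1)D}$, replaced by its complement to 2 when the earlier digits $t_l$ with $l\not\equiv i\pmod D$ have odd sum.

This curve is continuous and carries Lebesgue measure to the uniform distribution. The *Peano law* is
$$\mathbf u(t)=(u_1(t),\dots,u_M(t))=P(t/T). \tag{8}$$
Divide $[0,T]$ into *level-$k$ cells* of length $h=T3^{-kD}$. On a cell $I=[t_I,t_I+h]$, the digit rule gives
$$\mathbf u(t_I+hs)=\bar{\mathbf u}_I+3^{-k}E_IP(s),\qquad 0\le s\le1, \tag{9}$$
where $\bar{\mathbf u}_I$ is constant and $E_I$ is diagonal with entries $\pm1$.

The next lemma follows the principle that a regular occupation measure forces an irregular path [14].

**Lemma 3:** Let $x(\cdot)$ be any Lipschitz curve and $\Phi$ a polynomial. For a.e. $t$ with $\Phi(x(t),\mathbf u(t))=0$, the polynomial $\Phi(x(t),\cdot)$ is identically zero.

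**Proof:** Let $t$ be a density point of this closed set of times, and put $g=\nabla_{\mathbf u}\Phi(x(t),\mathbf u(t))$. On a level-$k$ cell containing $t$, $x$ varies by $O(3^{-2k})$ and $\mathbf u$ by $O(3^{-k})$. Every other zero $t'$ in the cell thus satisfies
$$|g^T(\mathbf u(t')-\mathbf u(t))|=O(3^{-2k}).$$
If $g\ne0$, then by (9) such times fill a fraction $O(3^{-k})$ of the cell, contradicting density. So the first $\mathbf u$-derivatives of $\Phi$ vanish a.e. on the set. Applying this argument to the derivatives in turn shows that all of them vanish. ∎

### C. Excluding Sliding Motions of Order M

The first lemma below excludes a family of adjoint solutions. The second shows that sliding of order $M$ would produce such a family.

**Lemma 4:** Let $m\ge2$. For a.e. plant there are no set $J\subset\mathbf S$ with $a=|J|\ge2$, unit vector $c$, and analytic $\alpha:[0,t_1]\to\mathbb R^M$ satisfying all of the following.

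1. The vector $c$ is $a$-shielded, and $\mathcal R=\operatorname{im}C_a^T$ has dimension $a$.
2. $\sum_j\alpha_j=1$, with $\alpha_j>0$ for $j\in J$ and $\alpha_j=0$ otherwise.
3. The space $\mathcal P$ of analytic curves $p$ satisfying
$$\dot p+\sum_j\alpha_jA_j^Tp\in\mathcal R,\qquad B_j^Tp=0\ \ (j\in J),\qquad p(t_1)=0 \tag{10}$$
is infinite-dimensional.

**Proof:** Suppose these objects exist. Put $c_k=(A_1^T)^kc$ and $\mathcal R'=\operatorname{span}(c_0,\dots,c_{a-2})$. For $p\in\mathcal P$, let $S$ be the span of its values and $L=S+\mathcal R$. Choose $p$ so that $(s,l)=(\dim S,\dim L)$ is lexicographically maximal. Then $s\ge1$.

Define linear maps on $\mathbb R^M\otimes\mathbb R^n$ by $\mathcal A(e_j\otimes v)=A_j^Tv$ and $\pi(e_j\otimes v)=v$. Put $w=\alpha\otimes p$ and
$$W(t)=e_1\otimes\mathcal R'+\operatorname{span}\{w(t),\dots,w^{(s-1)}(t)\}.$$
Then $\pi w=p$, and (10) gives $\mathcal AW(t)\subset L$.

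*Step 1: $\dim W(t)\ge l$ at all but finitely many times.* By Property 1, $\pi W(t)=S+\mathcal R'$ outside a finite set. If this space equals $L$, the claim follows.

Otherwise it has dimension $l-1$, and $S\cap\mathcal R\subset\mathcal R'$. This intersection is nonzero. Indeed, if it were zero, a projection onto $S$ annihilating $\mathcal R$ would turn (10) into a homogeneous linear differential equation with $p(t_1)=0$, forcing $p=0$.

Take $0\ne\bar c\in S\cap\mathcal R'$. Let $Y$ be spanned by $e_1\otimes\bar c$ and all values of $w$. Suppose $\dim Y=s$. Then $\pi:Y\to S$ has an inverse $v\mapsto\sum_je_j\otimes T_jv$, and
$$T_jp(t)=\alpha_j(t)p(t).$$
Each $T_j$ has finitely many eigenvalues, so $\alpha$ is constant and $T_j=\alpha_jI$ on $S$. It follows that $e_1\otimes\bar c=\alpha\otimes\bar c$, contradicting $a\ge2$.

Thus $\dim Y>s$. Property 1, applied modulo $e_1\otimes\bar c$, shows that $e_1\otimes\bar c,w,\dots,w^{(s-1)}$ are independent outside a finite set. Since $\pi$ sends these $s+1$ vectors into $S$, it has a nonzero kernel on $W(t)$. Hence $\dim W(t)\ge l$.

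*Step 2: Normalization.* The vectors $\ell$ for which $\ell^T\mathcal P$ is finite-dimensional form a proper subspace. Choose $\ell\in\mathbb Q^n$ outside it and outside $\mathcal R^\perp$. Take $s$ elements of $\mathcal P$ whose images under $\ell^T$ are independent.

Choose $t^*$ at which the Wronskian of these images is nonzero, $p,\dots,p^{(s-1)}$ are independent, and Step 1 holds. Adding a small combination of the chosen elements to $p$ makes
$$\ell^Tp^{(k)}(t^*)\in\mathbb Q,\qquad 0\le k<s. \tag{11}$$
Ranks cannot drop under a small perturbation. By maximality, $s$ and $l$ are unchanged. Thus $p(t^*),\dots,p^{(s-1)}(t^*)$ span the new $S$, and $W=W(t^*)$ still has dimension at least $l$.

*Step 3: Dimension count.* Fix $J$, $s$, $l$, $\dim W$, $\ell$ and the numbers (11). Fix also which entries of the list
$$e_1\otimes c_0,\ \dots,\ e_1\otimes c_{a-2},\ w(t^*),\ \dots,\ w^{(s-1)}(t^*)$$
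are independent of their predecessors. There are countably many such choices. For each, the plant can be reconstructed as follows.

- Choose $L$, using $l(n-l)$ parameters.
- Choose the unit vector $c\in L$, and $p(t^*)\in L$ subject to (11), using $2(l-1)$ parameters.
- Choose $\alpha(t^*),\dots,\alpha^{(s-1)}(t^*)$, using $(a-1)s$ parameters.
- Go through the list in order. For an entry independent of its predecessors, choose its image under $\mathcal A$ in $L$. For any other entry the image is already determined. This uses $l\dim W$ parameters.
- Generate the entries along the way from $c_{k+1}=\mathcal A(e_1\otimes c_k)$ and $p^{(k+1)}\in-\mathcal Aw^{(k)}+\mathcal R$. By (11), each of $\dot p(t^*),\dots,p^{(s-1)}(t^*)$ uses $a-1$ parameters.
- Complete $\mathcal A$ outside $W$, using $n(Mn-\dim W)$ parameters.

Since $\dim W\ge l$, the total so far is at most
$$Mn^2+2(l-1)+(a-1)(2s-1).$$
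These choices determine $S$ and $\mathcal R'$. The conditions $B_j^TS=0$ for $j\in J$ and $B_1^T\mathcal R'=0$ impose at least $m\big((a-1)s+l-1\big)$ independent linear equations on the input matrices. For $1\in J$ this uses $\dim(S+\mathcal R')\ge l-1$. For $1\notin J$ it uses $l\le s+a$.

By Property 2, the plants so obtained lie in a semialgebraic set of codimension at least
$$(m-2)\big((a-1)s+l-1\big)+(a-1)\ \ge\ 1 .$$
A countable union of such sets is null. ∎

**Lemma 5:** Let $m\ge2$. For a.e. plant the following holds. Let $c$ be $M$-shielded, let $\mathbf u$ be given by (8), and let $x$ solve
$$\dot x\in\operatorname{conv}\{A_jx+B_ju_j(t):j\in\mathbf S\}. \tag{12}$$
Then $\{t:C_Mx(t)=0\}$ has measure zero.

**Proof:** Take a plant covered by Lemma 4 whose subsystems are controllable. Normalize $c$, and suppose the set has positive measure.

*Step 1: An invariant manifold.* Choose a connected Nash submanifold $\mathcal V\subset\ker C_M$ of least dimension in which $x$ spends positive time.

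Every semialgebraic subset of $\mathcal V\times\mathbb R^D$ in which $(x,\mathbf u)$ spends positive time has nonempty relative interior. Otherwise, by Property 2, some polynomial vanishes on that subset but not on $\mathcal V\times\mathbb R^D$. Lemma 3 then confines $x$, for positive time, to a proper algebraic subset of $\mathcal V$. That subset has smaller dimension, contradicting minimality.

Put $X_j=A_jx+B_ju_j$. For a.e. time spent in $\mathcal V$, we have $\dot x\in T_x\mathcal V$. By (12) and Carathéodory's theorem, at each such time there is a set $J$ for which
$$\sum_{j\in J}\alpha_jX_j\in T_x\mathcal V,\qquad \sum_{j\in J}\alpha_j=1 \tag{13}$$
has a unique real solution, and that solution is positive. This is a semialgebraic condition on $(x,\mathbf u)$. For some $J$ it therefore holds on a nonempty open set $\Omega\subset\mathcal V\times\mathbb R^D$. There $\alpha(x,\mathbf u)$ is analytic, and $\dot x=\sum_J\alpha_j(x,\mathbf u)X_j$ is a control system on $\mathcal V$.

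*Step 2: Linearization.* Take a trajectory of this system in $\Omega$ with constant input, on a short interval $[0,t_1]$. Along it, $\alpha_j(t)$, $X_j(t)$ and $A(t)=\sum_J\alpha_j(t)A_j$ are analytic. Put $a=|J|$.

Perturb each $u_j$, $j\in J$, in an arbitrary smooth direction $\vartheta_j(t)/\alpha_j(t)$. The first variation of the state is $\xi+\eta$, where $\xi(0)=\eta(0)=0$ and
$$\dot\xi=A\xi+\sum_JB_j\vartheta_j,\qquad \dot\eta=A\eta+\sum_J\beta_jX_j,\qquad \sum_J\beta_j=0 .$$
Here $\beta$ is the variation of $\alpha$. The perturbed state stays in $\mathcal V$, so $C_a\xi=-C_a\eta$. If $a=1$, then $\eta=0$ and $c^T\xi=0$ for every $\vartheta$, contradicting controllability. Hence $a\ge2$.

*Step 3: Adjoint solutions.* The components of $C_a\eta$ and of its first $n$ derivatives are $a(n+1)$ linear forms with analytic coefficients. They involve only $n+(a-1)n=an$ variables, namely $\eta,\beta,\dots,\beta^{(n-1)}$. They are therefore dependent over the meromorphic functions. Clearing denominators gives a nonzero row differential operator $\Lambda$, with analytic coefficients and order at most $n$, such that $\Lambda C_a\xi=0$ for every $\vartheta$.

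Let $\varphi$ be a polynomial divisible by $t^n(t_1-t)^n$. Put $\mu=\Lambda^*\varphi$, where $\Lambda^*$ is the formal adjoint, and solve
$$-\dot p=A^Tp+C_a^T\mu,\qquad p(t_1)=0.$$
Integration by parts gives
$$0=\int\varphi\,\Lambda C_a\xi=\int\mu^TC_a\xi=\int\sum_Jp^TB_j\vartheta_j .$$
Thus $B_j^Tp=0$ for $j\in J$, and $p$ satisfies (10). The map $\varphi\mapsto\mu$ has finite-dimensional kernel. The map $\mu\mapsto p$ is injective, because $C_a$ has rank $a$. So $\mathcal P$ is infinite-dimensional, contradicting Lemma 4. ∎

### D. Parameter Estimation Design

The estimator is an integral least-squares scheme arranged in two tiers, as in [1]. Its first tier is cleared at every switch. On each active interval, starting at $t_k$, put
$$Z(t)=\int_{t_k}^t(y,u)\,ds,$$
and let $\tilde Z$ be $Z$ minus its mean on that interval. Define
$$Q_i=\int_0^T\mathfrak I_i\tilde Z\tilde Z^Tdt,\qquad G_i=\int_0^T\mathfrak I_i\,y\tilde Z^Tdt,\qquad \hat\Theta_i=G_iQ_i^{-1}. \tag{14}$$

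**Remark 1:** Each interval's contribution is computed at switch-out from running integrals of $1$, $Z$, $y$, $ZZ^T$ and $yZ^T$. No derivative is measured, and the number of stored variables does not depend on $K$.

## IV. EXCITATION AND NOISE ANALYSIS

**Theorem 1.** Let $m\ge1$, $2\le q\le M$ and $n\ge2q-1$. For a.e. plant the following hold.

(a) If $q\le\lceil n/m\rceil+1$, there are $\tau_0,\rho_0,b>0$ such that
$$\gamma^*(K)\le bK^{-2q},\qquad \Delta^*(K,\varepsilon)\ge\varepsilon K^q/b \tag{15}$$
for $\tau\le\tau_0$, $\rho\ge\rho_0$, all large $K$, and $0<\varepsilon\le K^{-q}$.

(b) If $u_1$ is restricted to one fixed $C^\infty$ function of time, the same conclusion holds without the condition $q\le\lceil n/m\rceil+1$. The constants may then depend on $u_1$.

**Proof:** Fix a law, and take the initial state and switching signal from Lemma 2. Let $\chi=(c^T,0)\phi_1$. By (2),
$$\tfrac{d}{dt}(\chi-\psi)=-k_f\mathfrak I_1\big((\chi-\psi)+\psi\big).$$
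Hence $|\chi|\le2\sup|\psi|$, and (4) gives $\gamma_1\le\int\mathfrak I_1\chi^2=O(K^{-2q})$.

Now replace $A_1$ by $A_1'=A_1+\theta cc^T$, with $0\le\theta\le1$, and keep the other matrices. Drive this plant with the same $u(\cdot)$, $\sigma$ and initial state. Its state $x'$ satisfies
$$x'(t)-x(t)=\int_0^tA'_\sigma(x'-x)\,ds+\theta c\,\psi(t).$$
Gronwall's inequality gives $\|x'-x\|\le b'\theta K^{-q}$, for a constant $b'\ge1$ independent of the law. Take $\theta=\varepsilon K^q/b'$. With the admissible noise $d=x-x'$, the second plant outputs $y=x$, so the law does generate the same input. The two plants are rivals at distance $\theta$, and every identifier has error at least $\theta/2$. ∎

**Remark 2:** The same signal slows the adaptation law of [1] even without noise. Its error obeys $\dot{\tilde\theta}=-\Gamma H(t)\tilde\theta$, with $H\succeq0$ built from the filter states. Let $\xi$ be the parameter vector of $[cc^T\ 0]$. If subsystem 1 is not revisited after $T$, then $\xi^TH\xi=O(K^{-2q})$ at all times. For $\tilde\theta(0)=\xi$ and $\eta=\tilde\theta-\xi$,
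$$\tfrac{d}{dt}\tfrac12\eta^T\Gamma^{-1}\eta=-\eta^TH(\eta+\xi)\le\tfrac14\xi^TH\xi .$$
With fixed gains, halving this error takes time at least of order $K^{2q}$.

**Theorem 2.** Use the Peano law, and assume one of the following.

1. $q=\nu+1$, and $[B_i\ \cdots\ A_i^{\nu-1}B_i]$ has rank $n$ for every $i$.
2. $q=M$, $m\ge2$, and the plant lies outside a null set depending only on $n,m,M$.

For all $\tau,\rho>0$ there is $b>0$ such that the following holds for all large $K$, all $\sigma\in\Sigma(K,\tau)$ and all $\|x(0)\|\le\rho$. Every $\gamma_i$ is at least $K^{-2q}/b$. If $\varepsilon\le K^{-q}$, the estimator (14) is defined and has error at most $b\varepsilon K^q$.

**Proof:** By relabeling, it suffices to treat $i=1$. Take the first level $k$ whose cells have length $h\le\tau/(4(K+1))$. Then $h\asymp1/K$. Let $\mathcal C$ be the set of cells on whose interiors subsystem 1 is active. Their union $U$ has measure at least $\tau-2(K+1)h\ge\tau/2$.

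For a unit vector $\xi=(c,g_0)\in\mathbb R^{n+m}$, define
$$\mathcal E=\sum_{I\in\mathcal C}\min_{\lambda\in\mathbb R}\int_I\Big|\lambda+\int_{t_I}^t\xi^Tz\,ds\Big|^2dt .$$
We claim that for some $b_0>0$ and all large $K$, uniformly in $\sigma$, $x(0)$ and $\xi$,
$$\mathcal E\ge b_0h^{2q}. \tag{16}$$

*Expansion on a cell.* Put $g_l=B_1^T(A_1^T)^{l-1}c$ for $l\ge1$, and
$$f_l(t)=c^TA_1^lx(t)+g_l^Tu_1(t).$$
Let $P_1$, $\bar u_{I,1}$ and $E_{I,1}$ be the first $m$-dimensional blocks in (9). Put $f_{l,I}=c^TA_1^lx(t_I)+g_l^T\bar u_{I,1}$. With $\mathcal J$ denoting integration from zero, variation of constants gives
$$\int_{t_I}^{t_I+hs}\xi^Tz=\sum_{l=0}^{q-1}h^{l+1}\Big[f_{l,I}\frac{s^{l+1}}{(l+1)!}+3^{-k}g_l^TE_{I,1}\mathcal J^{l+1}P_1(s)\Big]+O(h^{q+1}).$$
The remainder is uniform, since the states are uniformly bounded.

The functions $1,s,\dots,s^q$ and the components of $\mathcal JP_1,\dots,\mathcal J^qP_1$ are linearly independent. Otherwise, differentiating a relation would make some nontrivial linear combination of the components of $P_1$ Lipschitz, contradicting Lemma 3. Their fixed Gram matrix is therefore positive definite. For $h\le1$ and some $b_1,b_2>0$, it follows that
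$$\mathcal E\ge b_1h^{2q}\sum_{I\in\mathcal C}h\sum_{l<q}f_{l,I}^2-b_2h^{2q+2}. \tag{17}$$

*Passage to the limit.* Suppose (16) fails. Then $\mathcal E/h^{2q}\to0$ along a sequence with $K\to\infty$. On each cell $f_l-f_{l,I}=O(3^{-k})$, so (17) gives $\int_U\sum_{l<q}f_l^2\to0$.

Pass to a subsequence along which $\xi$ converges, $x$ converges uniformly, and all $\mathfrak I_j$ and $\mathbf 1_U$ converge weak-*. The limit state solves (12). The limit $\omega\ge0$ of $\mathbf 1_U$ satisfies $\int\omega\ge\tau/2$ and $\int\omega\sum_{l<q}f_l^2=0$.

Thus the limiting functions $f_0,\dots,f_{q-1}$ all vanish on a set of positive measure. Lemma 3 gives $g_0=\dots=g_{q-1}=0$. In particular $\|c\|=1$, and $C_qx=0$ on that set.

*Case 1:* Here $c$ annihilates $[B_1\ \cdots\ A_1^{\nu-1}B_1]$, contradicting the rank assumption.

*Case 2:* Here $c$ is $M$-shielded and $C_Mx=0$ for positive time, contradicting Lemma 5.

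This proves (16).

*Excitation.* Put $\chi=\xi^T\phi_1$. On a cell of $\mathcal C$, equation (2) gives
$$\chi(t_I)+\int_{t_I}^t\xi^Tz=\chi(t)+k_f\int_{t_I}^t\chi .$$
Hence $\mathcal E\le(1+k_fh)^2\int\mathfrak I_1\chi^2$, which proves the bound on $\gamma_1$.

*Noise.* On a cell, noise changes the increments of $Z$ by at most $h\varepsilon$. Allowing a separate constant on each cell can only lower a least-squares residual. Therefore, for $\varepsilon\le K^{-q}$ and large $K$,
$$\sqrt{\xi^TQ_1\xi}\ge\sqrt{\mathcal E}-\sqrt T\,h\varepsilon\ge\tfrac12\sqrt{b_0}\,h^q .$$

Consider any rival, with parameter $\Theta_1'$, state $x'$ and noise $d'$. On each active interval of subsystem 1,
$$y=x'(t_k)+\Theta_1'Z+\eta,\qquad \eta=d'-A_1'\int_{t_k}^td',\qquad \|\eta\|\le(1+T\|A_1'\|)\varepsilon .$$
Since $\tilde Z$ has zero mean on each interval, $G_1-\Theta_1'Q_1=\int\mathfrak I_1\eta\tilde Z^T$. The Cauchy–Schwarz inequality now gives
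$$\|\hat\Theta_1-\Theta_1'\|\le\frac{\sqrt T\,(1+T\|A_1'\|)\,\varepsilon}{\sqrt{\lambda_{\min}(Q_1)}}=O(\varepsilon K^q).\qquad ∎$$

**Theorem 3.** Let $m\ge2$, $\kappa=\min\{M,\lceil n/m\rceil+1\}$ and $n\ge2\kappa-1$. For a.e. plant there are $\tau_0,\rho_0>0$ such that, for each fixed $\tau\in(0,\tau_0]$ and $\rho\ge\rho_0$,
$$\gamma^*(K)\asymp K^{-2\kappa},\qquad \Delta^*(K,\varepsilon)\asymp\varepsilon K^{\kappa}$$
for all large $K$ and $0<\varepsilon\le K^{-\kappa}$. The Peano law (8) and the estimator (14) attain both orders.

**Proof:** Almost every pair $(A_i,B_i)$ satisfies the rank condition in Theorem 2 with $\nu=\lceil n/m\rceil$. Thus one of the two cases of Theorem 2 applies with $q=\kappa$. Theorem 1(a) with $q=\kappa$ gives the reverse bounds. ∎

**Remark 3:** If $M>\kappa$ and $n\ge2\kappa+1$, Theorem 1(b) applies with $q=\kappa+1$. Every fixed smooth open-loop input, including every multisine, is then polynomially worse than (8) on a sufficiently large ball of initial states. For example, take $n=m=9$ and $M=5$. For a.e. plant, the Peano law guarantees a degree of order $K^{-4}$, while a fixed multisine guarantees at most order $K^{-10}$.

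## V. CONCLUSION

For generic plants with $m\ge2$ and $n\ge2\kappa-1$, pooling active periods preserves identifiability at an exact polynomial cost. With a small enough guaranteed active time and a large enough ball of initial states, $K$ adversarial switches reduce the best degree of IIE to order $K^{-2\kappa}$ and raise the best noise gain to order $K^\kappa$. For single-input plants, and for $n<2\kappa-1$, the bounds proved here need not meet. Those cases remain open, as do explicit constants in Theorem 2 and probing laws that use the switching history.
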